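# Charging net crossings: approximation schemes for balanced Euclidean k-medians

Claude

*Autonomous unpublished manuscript*

## Abstract

The balanced $k$-median problem asks us to assign $n$ red and $n$ blue points to at most $k$ medians at minimum total distance, so that every median receives equally many points of each color. In $\mathbb R^d$, the charging lemma of Arora, Raghavan and Rao calls for about $(\log n)^{d-1}$ portals per cell. We prove a charging lemma in which crossings in opposite directions cancel, and which needs only $(\log n)^{(d^2-1)/(2d)+o(1)}$ portals.

For fixed $d\ge2$ and $c$, and arbitrary $k$, this gives a randomized $(1+1/c)$-approximation in time $n\exp\big((\log n)^{(d^2-1)/(2d)+o(1)}\big)$. In the plane the time is $n^{1+o(1)}$. Under the Exponential Time Hypothesis, no approximation scheme in dimension $d\ge4$ can bring the exponent $(d^2-1)/(2d)$ below $(d-1)/2$.

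## 1 Introduction

A clustering of red and blue points is *balanced* if each cluster has as many red points as blue ones. Finding a cheap balanced $k$-median clustering is the basic case of fair clustering, as introduced by Chierichetti, Kumar, Lattanzi and Vassilvitskii [6]. The constraint is nonlocal: a surplus of red points in one place may have to be passed along a long chain of clusters before it meets a surplus of blue.

The charging lemma of Arora, Raghavan and Rao [3], which builds on Arora [2], suits such problems because it applies to any set of segments. It bends the segments through portals, $m^{d-1}$ to a face of a shifted dissection, and loses a fraction $O(1/m)$ of their length at each of $O(\log n)$ levels. So $m$ is of order $\log n$. For ordinary $k$-medians the logarithm was later removed by reassigning points [14, 8], but reassignment destroys balance.

The lemma pays for every crossing. When the segments represent a flow, only net crossings should matter. *How many portals are needed if only net crossings are charged?* We show that little more than the square root of the usual number is enough. The cells must be long and thin, and must turn with the flow.

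**Related prior work:** A constant-factor approximation for balanced $k$-medians appears in [6], and a near-linear-time $O(d\log n)$-approximation is due to Backurs et al. [4]. There are approximation schemes with time exponential in $k$ [5]. For unrestricted $k$, the closest result we know is the scheme of Wu, Feng and Wang [18]. It handles doubling metrics and more general fairness constraints, but takes time $n^{(c\log n)^{O(d)}}$, even in the plane.

Cohen-Addad [7] gave a planar scheme with time $n^{c^{O(1)}}$ for the related problem with uniform capacities. Ordinary $k$-medians can be approximated in time $2^{\tilde O(c^{d-1})}n\log^{O(1)}n$ [9].

### 1.1 The problem and the results

**Balanced $k$-median problem:** Given multisets of $n$ red and $n$ blue points in Euclidean $\mathbb R^d$ and an integer $1\le k\le n$, place at most $k$ medians in $\mathbb R^d$. Assign each point to a median so that all clusters are balanced and the sum of the distances is minimum.

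Equivalently, match the red points to the blue ones, and route each pair through a median. We write OPT for the optimal cost. The dimension is fixed throughout, hidden constants may depend on it, and arithmetic operations have unit cost. Put
$$\gamma=\frac{d^2-1}{2d}.$$

**Theorem 1** *Let $d\ge2$, $c\ge 2$ and $h=c^2+\log n$. A randomized algorithm finds, with probability at least $1-1/n$, an exactly balanced solution with at most $k$ medians and cost at most $(1+1/c)\mathrm{OPT}$, in time*
$$n\cdot\exp\big(O(c^{d-1}h^{\gamma}\log^{d+1}h)\big).$$
*In the plane $\gamma=3/4$, and the time is $2^{c^{O(1)}}n^{1+o(1)}$.*

The following complementary bound shows how much room is left.

**Theorem 2** *Assume the Exponential Time Hypothesis (ETH), in its randomized form for randomized algorithms.*

*(a) For each $d\ge4$ there is a constant $c$ such that, for every $\delta>0$, balanced $k$-medians has no $(1+1/c)$-approximation in time $\exp(O((\log n)^{(d-1)/2-\delta}))$.*

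*(b) For $d=3$ it has no approximation scheme with time $2^{c^{O(1)}}n^{O(1)}$.*

The exponents in Theorems 1 and 2(a) differ by a factor $1+1/d$. We do not close this gap, nor decide whether a polynomial-time scheme exists for $d=3$.

### 1.2 The techniques

We compare the optimal solution with a matching computed in advance. Their difference is a circulation. Average this circulation over the cubes of finer and finer grids. The total length of the averages only grows, and it grows quadratically in the angle by which they turn. It is also bounded. So over $h$ scales the typical turn is about $1/\sqrt h$. The same Pythagorean principle underlies Jones's theorem that a short curve is flat at most scales [12].

Now use cells $a$ times as long as they are wide, pointing along the flow. The net flow through their sides is reduced by a factor $\sqrt h$, so the sides need about $a\,h^{(d-1)/2}$ portals. Their ends are met $a$ times less often than those of cubes, and need about $(h/a)^{d-1}$. Balancing these numbers gives $h^\gamma$.

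It remains to make each pair visit a median. For this we adapt the treatment of badly cut points by Cohen-Addad [7] and by Cohen-Addad, Feldmann and Saulpic [8].

## 2 Steered dissections and the charging argument

We may take $c$ to be an integer larger than a suitable constant. From now on $h=C(c^2+\log n)$ for a large constant $C$. Let $a$ and $K$ be $h^{(d-1)/(2d)}$ and $h^{10d}$, rounded up to powers of two.

A *frame* is an orthonormal basis, and its first vector is its *axis*. Fix a set $\mathcal F$ of $O(h^{d-1})$ frames whose axes come within $1/h$ of every unit vector. A *box of width $w$* in a frame has dimensions $aw\times w\times\dots\times w$, so its diameter is at most $2aw$. The two faces normal to the axis are its *ends*, and the others are its *sides*.

The root cell is a box of width $w_0=(cn)^{O(1)}$. We take it so large that all points, paths and balls considered below are at least $w_0/4$ from its boundary. Put $w_i=w_0K^{-i}$.

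The dissection proceeds in *phases* $i=1,2,\dots$. Phase $i$ has $T=O(\log h)$ *steps*, of widths $2aw_{i-1},\,aw_{i-1},\dots,w_i$. For every phase and every frame, independently, shift a tiling by boxes of the first width uniformly at random. Repeated halving gives nested tilings of the other widths.

At the start of a phase each cell chooses a frame. At each step its pieces are cut by that frame's tiling of the current width. Thus cells are convex and have at most $2^d$ children. We stop after the first phase $I$ with $2aw_I<1$. For large $C$ there are $IT\le h$ steps.

A cell $P$ made in phase $i$ lies in a box $B(P)$ of its own step. It also lies in a box $B'(P)$ of the last step of phase $i-1$, which is the root if $i=1$. Hence its diameter is at most $2aw_{i-1}$.

The *walls of phase $i$* are the hyperplanes of the tilings of that phase, in all frames, whether chosen or not. They form at most $h^d$ parallel families of spacing at least $w_i$, and all families have independent uniform offsets. Consequently:

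> (W) A segment of length $\lambda$ crosses $O(h^d\lambda/w_i)$ walls of phase at most $i$ in expectation. A set of diameter $\lambda$ meets such a wall with probability $O(h^d\lambda/w_i)$.

**Definition 1** The *portals* of a box of width $w$ form a grid of spacing $aw/(ch)$ on each end, a grid of spacing $w/(c\sqrt{hT})$ on each side, and a grid of spacing $w/(cT)$ in the interior. The portals of a cell $P$ are those of $B(P)$ and $B'(P)$, together with an arbitrary *anchor* $z_P\in P$.

Since $c\le\sqrt h$, the number of portals of a cell is
$$t=O\big((ch/a)^{d-1}+a(c\sqrt{hT})^{d-1}+a(cT)^d\big)=O(c^{d-1}h^\gamma T^d).$$

A *charge* is a finite sum of atoms $\pm\delta_x$. If its total is zero, $\|\mu\|$ denotes the least cost of transporting its positive part to its negative part. This is a norm.

### 2.1 The charging argument

Let $G$ be a finite collection of directed paths, called *items*, with at most two segments each. Assume that $G$ is a circulation: equally many items start and end at each point. Each item has a *size*, at least its length, and the sizes sum to $\Lambda$.

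An item is *short* in phase $i$ if its size is at most $w_{i+2}$, and *long* otherwise. The short items form $G_i$, so $G_1\supseteq G_2\supseteq\cdots$. For a region $q$, let $G_i(q)\in\mathbb R^d$ be the vector sum of the parts of their segments inside $q$.

To choose frames, take nested grids of ordinary cubes of sides $w_{-1},w_0,w_1,\dots$, with a common random shift independent of the walls. For a cube $Q$ of side $w_{i-2}$, let $F_i(Q)\in\mathcal F$ have its axis within $1/h$ of the direction of $G_i(Q)$. If that vector is zero, any direction will do. A cell entering phase $i$ chooses $F_i(Q)$, where $Q$ contains its centroid.

We call this the dissection *steered by $G$*. The choices in a phase are independent of that phase's walls.

Let $\Theta_i$ be the sum, over cubes $Q$ of side $w_{i-2}$ and cubes $q\subset Q$ of side $w_{i+5}$, of the length of the component of $G_i(q)$ orthogonal to the axis of $F_i(Q)$.

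**Lemma 3** $\sum_{i\le I}\Theta_i=O(\sqrt I\,\Lambda)$.

**Proof:** Let $\Phi_j(G_i)=\sum_q|G_i(q)|$, summed over cubes of side $w_j$. This is at most $\Lambda$ and nondecreasing in $j$. Deleting items changes it by at most their length. Therefore $\Delta_i=\Phi_{i+5}(G_i)-\Phi_{i-2}(G_i)$ satisfies
$$\Delta_i\le\Phi_{i+5}(G_{i+7})-\Phi_{i-2}(G_i)+\mathrm{len}(G_i\setminus G_{i+7}),$$
and telescoping gives $\sum_i\Delta_i\le14\Lambda$.

The component of a vector $v$ orthogonal to a unit vector $u$ has squared length at most $2|v|(|v|-v\cdot u)$. Take $v=G_i(q)$, and let $u$ be the direction of $G_i(Q)$. The numbers $|v|-v\cdot u$ then sum to $\Delta_i$. By Cauchy–Schwarz, $\Theta_i\le\sqrt{2\Lambda\Delta_i}+O(\Lambda/h)$. A second application of Cauchy–Schwarz, over $i$, finishes the proof. ∎

The next lemma passes from averages over cubes to net crossings of hyperplanes. Clip the segments of $G_i$ to a cube $q$. Let $X_q$ be the sum, over all points, of the absolute difference between the numbers of clipped segments starting and ending there.

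**Lemma 4** *Let $q$ be tiled by cubes $q'$ of side $\rho$, and let $\tau>0$. Take parallel hyperplanes with unit normal $u$, spacing $w$ and uniform offset. For each one, take the absolute value of the signed number of times $G_i$ crosses it inside $q$. The expected sum of these values is at most*
$$\frac1w\Big(\sum_{q'}|G_i(q')\cdot u|+\tau X_q+O(\rho/\tau)\,\mathrm{len}(G_i\cap q)\Big).$$

**Proof:** Let $f(y)$ be the signed number of crossings of $\{x\cdot u=y\}$ inside $q$. The expectation is $\frac1w\int|f|$. The function $f$ has total variation at most $X_q$. So averaging it over a sliding window of length $\tau$ changes it by at most $\tau X_q$ in $L^1$.

The measure $f(y)\,dy$ is the projection of the signed measure $u\cdot dx$ on the clipped segments. Move the mass in each $q'$ to the center of $q'$. This changes the window average by $O(\rho/\tau)\,\mathrm{len}(G_i\cap q)$ in $L^1$. Afterwards its $L^1$ norm is at most $\sum_{q'}|G_i(q')\cdot u|$. ∎

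For a cell $P$ of phase $i$, let $\partial_P$ be the charge with a positive atom wherever $G_i$ leaves $P$ and a negative atom wherever it enters.

**Lemma 5 (Net Charging Lemma)** *In the dissection steered by $G$, the atoms of each $\partial_P$ can be moved to portals of $P$, giving charges $\partial'_P$ with*
$$\mathbf E\sum_P\|\partial_P-\partial'_P\|=O(\Lambda/c).$$

**Proof:** Fix a step of phase $i$. Call an expected cost of $O(\Lambda/h^2)$ *negligible*. Over all steps, such costs sum to $O(\Lambda/c)$. Let $q$ range over the cubes of side $\sigma=w_{i+2}$. Almost surely, each crossing lies on one wall, inside one cube $q$, and on the boundary of two cells of this step.

*Exceptional crossings.* Move a crossing to the anchor if its wall has phase at most $i-2$, or if its cube meets a second wall of phase at most $i$. Each move costs at most $2aw_{i-1}$. The second wall must belong to another, independent family. By (W), the expected numbers of these two kinds of crossings are
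$$O(h^d\Lambda/w_{i-2})\quad\text{and}\quad O\big((h^d\Lambda/w_i)(h^d\sigma/w_i)\big).$$
Their cost is $O(ah^{2d}\Lambda/K)$, which is negligible.

For any other crossing of the boundary of $P$, the cube $q$ meets only one wall $H$ of phase at most $i$. So all of $q\cap H$ lies on the boundary of $P$, within a face of $B(P)$ or $B'(P)$. Gather the atoms in $q\cap H$ at one point, at negligible cost $O(\sigma h^d\Lambda/w_i)$ overall. Cancel opposite atoms, and move the survivors to the nearest portal on the face. Let the box in question have width $w$ and phase $j\in\{i-1,i\}$.

*Ends.* These are spaced $aw$ apart, with offsets independent of the choice of frames. They are crossed $O(\Lambda/(aw))$ times in expectation. The cost is $O(\Lambda/(ch))$ for this step, and $O(\Lambda/c)$ over all steps.

*Sides.* Let $Q\supset q$ be the cube of side $w_{j-2}$. The cubes $q$ within $2aw_{j-1}$ of the boundary of $Q$ contain an expected length $O(a\Lambda/K)$ of $G$. Their cost is negligible, even if we count crossings in all frames.

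For any other $q$, the ancestor of $P$ that entered phase $j$ lies in $Q$. It therefore chose $F_j(Q)$, which does not depend on the walls. Apply Lemma 4 to $q$ and the $d-1$ families of sides of this frame, with $\tau=w_{i+3}$ and $\rho=w_{j+5}$, and sum over $q$.

For each family, the first terms sum to at most $\Theta_j+\mathrm{len}(G_j\setminus G_i)$. Because $G$ is a circulation, only crossings of cube boundaries and endpoints of long items contribute to $\sum_qX_q$. There are $O(\Lambda/\sigma)$ of each in expectation. So the second terms sum to $O(\Lambda/K)$ in expectation, as do the third.

Each survivor moves $O(w/(c\sqrt{hT}))$. Summing over the $T$ steps of every phase and using Lemma 3, the sides cost
$$O\Big(\frac{T\sqrt I\,\Lambda}{c\sqrt{hT}}\Big)=O(\Lambda/c).\qquad∎$$

## 3 Structure theorem, algorithm and lower bound

### 3.1 The balanced k-medians problem

Section 3.2.3 justifies the following assumptions.

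- There is a known set of $nh^{O(1)}$ integer points, called *sites*, of diameter $(cn)^{O(1)}$. It contains the input points, and $\mathrm{OPT}\ge1$.
- Some solution of cost $(1+O(1/c))\mathrm{OPT}$ has its medians at sites.
- We know a perfect red-blue matching $M$ of length $O(\mathrm{OPT})$.
- We know a list $L$ of $k$ sites that serves the blue points, without any balance constraint, at cost $O(\mathrm{OPT})$.

Fix such a solution, with a list $\mathcal O$ of $k$ medians. Lists may have repetitions. Its $j$th pair $(r_j,b_j)$ uses the median $o_j$. Let $\ell_j\in L$ be nearest to $b_j$, and put
$$\lambda_j=|r_j-o_j|+|o_j-b_j|+|b_j-\ell_j|.$$

A point is *bad* if, for some $i\le I$, it is within $w_{i+1}$ of a wall of phase $i$. By (W), a fixed point is bad with probability at most $1/h$. Badness does not depend on the frames chosen, so the algorithm can test it.

The algorithm replaces $b_j$ by $b'_j=\ell_j$ if $b_j$ is bad, and otherwise keeps $b'_j=b_j$. Undoing these moves at the end costs $O(\mathrm{OPT}/h)$ in expectation. The next lemma follows the approach of [8].

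**Lemma 6** *The pairs $(r_j,b'_j)$ can be assigned to medians $o'_j$, using at most $k$ sites, at expected cost $(1+O(1/c))\mathrm{OPT}$. Moreover, $|o'_j-b_j|\le3\lambda_j$ for all $j$, and $o'_j=b'_j$ whenever $b'_j$ is bad.*

**Proof:** Map each $o\in\mathcal O$ to its nearest point $\pi(o)\in L$. Give each $\ell$ in the image its nearest preimage as a partner, and extend the partnership to a bijection between $L$ and $\mathcal O$. Replace the partner of each bad $\ell$ by $\ell$ itself.

For every $o$, either $\pi(o)$ or its partner is now a median. Both are within $2|o-\pi(o)|$ of $o$, and $|o_j-\pi(o_j)|\le\lambda_j$. If $o_j$ was replaced, send pair $j$ to this nearby median. Finally, if $b'_j$ is bad then it equals $\ell_j$ and is a median, and we send pair $j$ there instead.

Pair $j$ is affected only if $b_j$ or the partner of $o_j$ is bad. In that case its cost changes by $O(\lambda_j)$. ∎

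For points $x,y$, define $\langle x,y\rangle_P$ to be $\delta_x$ if only $x$ lies in $P$, to be $-\delta_y$ if only $y$ does, and to be $0$ otherwise. The interaction of $P$ with the outside is described by
$$\alpha_P=\sum_j\langle r_j,o'_j\rangle_P,\qquad\beta_P=\sum_j\langle b'_j,o'_j\rangle_P.$$
We compare $\alpha_P$ with a charge that the algorithm can compute,
$$\xi_P=\sum_{(r,b)\in M}\langle r,b\rangle_P+\sum_j\langle b_j,b'_j\rangle_P.$$

Let $G$ consist of the paths $r_j\to o_j\to b_j$, with sizes $\lambda_j$, and the edges of $M$ directed from blue to red, with their lengths as sizes. It is a circulation independent of the walls, and $\Lambda=O(\mathrm{OPT})$.

**Theorem 7 (Structure Theorem)** *In the dissection steered by $G$, there are charges $\mu_P,\nu_P$ on the portals of each non-root cell such that*
$$\mathbf E\sum_P\big(\|\alpha_P-\xi_P-\mu_P\|+\|\beta_P-\nu_P\|\big)=O(\mathrm{OPT}/c).$$
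*Each has at most $6n$ atoms. Over the cells of one step of phase $i$, the expected number of atoms in all the $\xi_P,\mu_P,\nu_P$ is $O(h^d\Lambda/w_i)$.*

**Proof:** Give an item of size $\lambda$ the ball of radius $3\lambda$ about its blue endpoint. The ball contains the item and all its contributions to $\alpha_P$, $\beta_P$ and $\xi_P$. Fix a step of width $w$ in phase $i$. An item whose ball meets no wall of phase at most $i$ contributes nothing.

*Short items.* Suppose that the ball of a short pair $j$ meets such a wall. Then $b'_j$ is within $6w_{i+2}$ of the wall, so it is bad and $o'_j=b'_j$. Thus the pair contributes nothing to $\beta_P$. Its contribution to $\alpha_P-\xi_P$ has total $1_P(r_j)-1_P(b_j)$, which is also the total of its contribution to $\partial_P$. These two totals likewise agree for a short edge of $M$.

Moving all atoms to the center of the ball makes the two contributions equal. By (W), this costs $O(\lambda\cdot h^d\lambda/w_i)=O(h^d\lambda/K^2)$ in expectation over all cells of the step. So we may replace the contribution of the short items by $\partial_P$, and then by $\partial'_P$ using Lemma 5.

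*Long items.* Their atoms lie in $P$. Move each to the nearest interior portal of the narrower of $B(P)$ and $B'(P)$, whose width is $w^*=\min(w,w_{i-1})$.

An item contributes only if its ball has been split between cells. A ball that enters a phase unsplit faces a single frame, chosen independently of that phase's walls. Summing over phases, it has been split by the current step with probability $O(\lambda/w^*)$.

The expected cost at this step is therefore $O(\min(\lambda,w_{i-1})/(cT))$. Its sum over all steps of the phases with $w_{i+2}<\lambda$ is $O(\lambda/c)$.

The counts of atoms follow from (W), and from the fact that a segment crosses the boundary of a convex cell at most twice. ∎

### 3.2 The dynamic program

The algorithm does not know $G$, so it tries every frame at every cell entering a phase. It ignores cells without sites, and takes $z_P$ to be the first site of $P$ in a fixed order. Let $R_P$ and $S_P$ be the positive charges formed by the red points and the moved blue points in $P$.

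#### 3.2.1 The tables

Call an integer *round* if its absolute value is at most $6n$ and it has at most $4\log_2K+1$ significant bits. There are $h^{O(1)}$ round integers. For $P$ in phase $i$, let $\hat\xi_P$ be $\xi_P$ with its atoms moved to the nearest points of a grid of spacing $w_{i+1}$. Its support has $h^{O(1)}$ points.

An *interface* of $P$ consists of a bit $f$, saying whether $P$ contains a median, and two charges
$$\alpha=\hat\xi_P+\mu+x\delta_{z_P},\qquad\beta=\nu+y\delta_{z_P}.$$
Here $\mu$ and $\nu$ are supported on the portals and have round coefficients. The integers $x,y$ are then determined as follows.

- If $f=0$, then $\alpha$ and $\beta$ have the same totals as $R_P$ and $S_P$.
- If $f=1$, then $y=0$, and $\alpha-\beta$ has the same total as $R_P-S_P$.

A cell has $h^{O(t)}$ interfaces. The root has only the interface $f=1$, $\alpha=\beta=0$.

The table of $P$ is indexed by an interface and a budget $v$, which is a power of $1+h^{-2}$ in $[2^{-h},2^h]$. It stores the fewest medians found for that index. We maintain the following invariant.

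> Each entry corresponds to a set of medians in $P$, nonempty exactly when $f=1$, and a charge $\pi$ on them with $\|R_P-\pi-\alpha\|+\|S_P-\pi-\beta\|\le v$.

#### 3.2.2 Filling the tables

Take an interface of $P$ and one entry for each child $P'$, such that $f$ is the maximum of the children's bits. Write $\alpha',\beta'$ for the children's charges. Then $\sum\alpha'-\alpha$ and $\sum\beta'-\beta$ have a common total $s$, which is zero if $f=0$. Let $D_P$ be the largest distance from $z_P$ to a site of $P$.

Add the children's numbers of medians. To the sum of their budgets add
$$\Big\|\sum\alpha'-\alpha-s\delta_{z_P}\Big\|+\Big\|\sum\beta'-\beta-s\delta_{z_P}\Big\|+2|s|D_P,\tag{1}$$
and round up to a permitted budget. To preserve the invariant, sum the children's charges $\pi$ and add $s$ units at any median of $P$.

A leaf has one site. We treat it in the same way, using an imaginary child with charges $R_P,S_P$, budget zero, and either no median or one at that site. For a given set of children, trying all combinations takes time $h^{O(t)}$.

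**The cost found.** Consider the steered dissection and the solution of Lemma 6. Give each cell its true bit, and truncate the coefficients of $\mu_P,\nu_P$ to round integers. This defines an interface. Let $N_P$ count the atoms of $\xi_P,\mu_P,\nu_P$.

Truncation drops at most $N_P/K^4$ atoms. So $x$, $y$ and the common total $s_P$ of $\alpha-\alpha_P$ and $\beta-\beta_P$ are all $O(N_P/K^4)$. Every portal is within $w_{i-2}$ of the anchor. Hence
$$e_P=\|\alpha-\alpha_P-s_P\delta_{z_P}\|+\|\beta-\beta_P-s_P\delta_{z_P}\|+|s_P|w_{i-2}$$
exceeds the error of $P$ in Theorem 7 by $O(N_Pw_{i+1})$. The count of atoms in that theorem gives $\mathbf E\sum_Pe_P=O(\mathrm{OPT}/c)$. At the root we put $e_P=0$.

At an internal cell, $s=\sum s_{P'}-s_P$. By the triangle inequality, (1) is at most
$$\Big\|\sum\alpha_{P'}-\alpha_P\Big\|+\Big\|\sum\beta_{P'}-\beta_P\Big\|+O\Big(e_P+\sum e_{P'}\Big).$$
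The first two terms are bounded by the length of the segments $r_jo'_j$ and $b'_jo'_j$ whose endpoints lie in two different children of $P$. Each segment is counted at most once in the whole tree. At a leaf, $R_P-\alpha_P$ and $S_P-\beta_P$ are the same multiple of $\delta_{z_P}$, so (1) is at most $e_P$.

Rounding the budgets loses a factor $1+O(1/h)$ and an additive $nh^{O(1)}2^{-h}\le1/c$. So the least budget at the root that allows at most $k$ medians has expectation $(1+O(1/c))\mathrm{OPT}$.

**Recovering the clusters.** Tracing back gives integer flows from the red points to $\pi$ and from $\pi$ to the blue points. They have $nh^{O(1)}$ edges and total cost at most $v$. Draw them in two copies of space, glued at the medians. Their union is a flow from the red points in the first copy to the blue points in the second, even if $\pi$ has negative coefficients. It contains $n$ paths, each passing through a median. These give a balanced solution of cost at most $v$.

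To extract it in time $nh^{O(1)}$, first cancel cycles with dynamic trees [17]. Then pass lists of red points along the edges in topological order, labelling a list whenever it reaches a median. Balanced search trees support the splits, joins and labels in logarithmic time.

**The number of tables.** A table depends only on the step, on $B(P)$ and $B'(P)$, and on the set of sites in $P$. We generate these data from the top down and discard duplicates.

Fix a site and a step of phase $i$. There are at most $|\mathcal F|^2$ choices for the two boxes containing the site. The frame chosen in a phase $j\le i-2$ matters only if a wall of phase $j$ passes within $2aw_{i-1}$ of the site. These events are independent and have probabilities $O(ah^dK^{j+1-i})$. So the expected number of tables containing the site at this step is at most
$$|\mathcal F|^2\prod_{j\le i-2}\big(1+|\mathcal F|\cdot O(ah^dK^{j+1-i})\big)=O(|\mathcal F|^2).$$

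The expected running time is therefore $nh^{O(t)}$. By Markov's inequality, the time and the excess cost are both within constant factors of their bounds with probability at least $1/2$. Take the best of $O(\log n)$ runs with a time limit, and rescale $c$. This proves Theorem 1, given the assumptions of Section 3.1.

#### 3.2.3 Preparing the input

In fixed dimension, randomized algorithms with time $n\log^{O(1)}n$ give constant-factor approximations for minimum red-blue matching [16] and for ordinary $k$-medians [8]. They provide $M$ and $L$, with $L$ chosen among the blue points. Serving each pair of $M$ from $L$ shows that $U=\mathrm{len}(M)+2\,\mathrm{cost}(L)$ satisfies $\mathrm{OPT}\le U=O(\mathrm{OPT})$.

If $U=0$ we are done. Otherwise scale so that $U=cn$, and round the points to the integer grid. Every solution changes in cost by $O(n)=O(\mathrm{OPT}/c)$. In each coordinate, shrink every gap between consecutive values that exceeds $10U$ to $10U$. No cluster of a solution cheaper than $10U$ spans such a gap, before or after. The diameter is now $O(cn^2)$.

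For each input point $p$ and each power of two $\rho=O(cn^2)$, take as sites the points within $2\rho$ of $p$ in a grid through $p$ of spacing $\max(1,\lfloor\rho/c\rfloor)$. A median at distance $\delta$ from the nearest input point is within $O(1+\delta/c)$ of a site, and each point it serves pays at least $\delta$. So moving the medians to sites costs $O(\mathrm{OPT}/c)$.

### 3.3 The lower bound

We prove Theorem 2 by substituting a gadget repeatedly for its own segments, as in the diamond graphs of [15]. The substitution amplifies a small gap, in the spirit of [13]. Here $d\ge3$, and the notation is independent of the preceding sections.

#### 3.3.1 A hard layered graph

In a weighted directed graph with source $s$ and sink $s'$, the *imbalance* of an edge set is the sum, over the other vertices, of the absolute difference between its weight entering and its weight leaving.

**Lemma 8** *There is a constant $0<\epsilon\le1$ such that a 3SAT formula of size $N_0$ can be converted in polynomial time into an integer $F$ and a graph with layers $\{s\},V_1,V_2,V_3,\{s'\}$, as follows. The graph has $N=N_0\log^{O(1)}N_0$ edges, bounded positive integer weights $\omega$, and bounded degrees outside $s,s'$. If the formula is satisfiable, some edge set has imbalance zero and weight $F>0$ leaving $s$. Otherwise every edge set $E$ has imbalance at least $\epsilon\,\omega(E)$.*

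**Proof:** Dinur's quasi-linear PCP and preprocessing lemma [10] give a system of binary constraints over a constant alphabet, on a bounded-degree expander of size $N_0\log^{O(1)}N_0$. It is satisfiable if the formula is. Otherwise every labelling violates a constant fraction of the constraints.

Introduce 0/1 variables $x_{v,a}$ for vertices $v$ and labels $a$, variables $y_v$, and variables $y_{e,ab}$ for the label pairs permitted on each edge $e$. The equations are
$$\sum_ax_{v,a}=y_v,\qquad x_{v,a}=\sum_by_{e,ab}\quad(e\ni v).$$
Let $V_1,V_2,V_3$ be the $x$-variables, the equations and the $y$-variables. Join variables to their equations by edges of weight one. Join each variable to $s$ or $s'$ with weight equal to its number of occurrences. A satisfying labelling gives the required edge set, with $F=\sum_v(1+\deg v)$.

Suppose the formula is unsatisfiable and $E$ has imbalance $\Delta$. Set a variable to 1 if its edge at $s$ or $s'$ is in $E$. Then $O(\Delta)$ equations fail, so $O(\Delta)$ vertices have several labels. Let $W$ be the set of vertices with exactly one label.

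Every constraint that leaves $W$, or is violated inside $W$, forces an equation to fail at that constraint or at an endpoint. There are $\Omega(|W|)$ such constraints: use the gap if $W$ contains nearly all vertices, and expansion otherwise. Thus $|W|=O(\Delta)$, and $E$ has weight $O(\Delta)$ at $s$. Its weight between any two consecutive layers differs from this by at most $\Delta$. ∎

#### 3.3.2 The instance

Fix a depth $m\le N^{O(1)}$, and an angle $\theta=\Theta(m^{-1/2})$ with $(\cos\theta)^{-m}\le1+\epsilon/20$. Let $r$ be a small constant times $\theta N^{-1/(d-1)}$.

Draw the graph with $s=0$, $s'=e_1$ and layer $j$ in the hyperplane $x_1=j/4$. Use a transverse $(d-1)$-dimensional grid of $O(N)$ points, whose spacing is a large constant times $r$. Each inner vertex owns a cubical block of constant size and sits over its center.

Between two layers, the edges first fan out to distinct grid points, within the block of their tail if it is an inner vertex. They then run parallel to $e_1$, are permuted, and fan in to their heads in the same way. A piece of length $r$ in the middle of each parallel run is the *toll* of that edge.

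Any permutation of the grid takes $O(N^{1/(d-1)})$ rounds of disjoint swaps of neighbors [1]. We draw a swap along opposite sides of a thin transverse rhombus, which is possible because $d-1\ge2$. All pieces of the drawing then make angle at most $\theta$ with $e_1$. Removing the tolls leaves one component for each vertex, called its *net*. Two points at distance less than $r$ lie on a common edge or a common net.

A *road* is a segment with a capacity and a price. Let $g$ be a small positive constant. The network $\mathcal N_0(e,u)$ is the segment $e$, as a road of capacity $u$ and price $0$. To form $\mathcal N_{j+1}(e,u)$:

1. Cut $e$ into $J$ equal parts, and replace each by a similar copy of the drawing.
2. Trim both ends of every straight piece slightly.
3. On an edge of weight $\omega$, make the toll a road of capacity $u\omega/F$ and price $g$. Replace every other piece $e'$ by $\mathcal N_j(e',u\omega/F)$.

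We trim a fraction $r^2/m$ of each piece. In a copy of unit length, the trimmed pieces then have neighborhoods of some radius $\zeta=N^{-O(1)}$, called *tubes*, with the following properties. The tubes are at least $\zeta$ from one another and from the hyperplanes $x_1=0,1$, and each projects into its untrimmed piece. Take $J=\lceil4/\zeta\rceil$. Our network is $\mathcal N_m([0,e_1],U)$ with $U=F^m$, so all capacities are integers.

Choose $\lambda=N^{-O(m)}$ sufficiently small. On a road of capacity $u$ and price $p$, put $\rho=\lambda/(2u(1-p))$. Cover all but an $r^2$ fraction of the road with a chain of tangent open balls of alternating radii $r^2\rho$ and $\rho$, beginning and ending with a small ball. For small $\lambda$, all balls are disjoint and lie in their tubes.

The center of a small ball is a *hub*, and holds $\lceil2u/r^2\rceil$ points of each color. The center of a large ball is a *relay*, and holds $u$ of each color. Finally, put $U$ red points at $0$ and $U$ blue points at $e_1$. The instance has $n=N^{O(m)}$, and rounding coordinates to polynomially many bits has a negligible effect.

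Let $k_0$ be the number of balls. The *value* of a solution with $k$ medians is its cost plus $\lambda(k-k_0)$. Put $\Psi_j=1-(1-4r)^j$.

#### 3.3.3 The gap

**Lemma 9** *If the formula is satisfiable, some solution has cost at most $2U$ and value at most $U\big((1+\epsilon/20)g\Psi_m+O(r^2)\big)$. Otherwise every solution has value at least $U(1+\epsilon/10)g\Psi_m$.*

**Proof:** Suppose the formula is satisfiable. Using the edge set of Lemma 8 recursively gives $U$ unit paths from $0$ to $e_1$ that saturate every road they use. Each has length at most $(\cos\theta)^{-m}$, of which at most $(\cos\theta)^{-m}\Psi_m$ lies on tolls.

Open medians at all hubs and all unused relays. Along each path, pair a red point at each location with a blue point at the next, and serve them at whichever of the two is a hub. Serve all other points where they stand. The cost is at most the total length of the paths.

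A used relay saves $\lambda=2u\rho(1-p)$. This refunds each of its paths a fraction $1-p$ of its length inside the ball. These balls cover all but $O(r^2)$ of each path, which gives the first claim.

Now suppose the formula is unsatisfiable, and fix any solution. Call a ball *empty* if it contains no median. Let $\phi$ be any $\frac12$-Lipschitz function, and let $\sigma_x$ be its Lipschitz constant on the ball of a relay $x$.

For a point $x$ with median $o$, consider $\phi(o)-\phi(x)$ if $x$ is red, and its negative if $x$ is blue. By balance these numbers sum to $U(\phi(e_1)-\phi(0))$. Each is at most $|x-o|$. It falls short by at least $\rho(1-\sigma_x)$ at an empty relay, and by at least $r^2\rho/2$ at an empty hub. So the points of an empty hub fall short by at least $\lambda$ in total. Since $k_0-k$ is at most the number of empty balls,
$$\text{value}\ \ge\ U\big(\phi(e_1)-\phi(0)\big)+\sum_{\text{empty relays }x}2u_x\rho_x(p_x-\sigma_x).\tag{2}$$

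Put $q_j=(1+\epsilon/10)g\Psi_j$. We construct a $\frac12$-Lipschitz function $\phi$ for each subnetwork $\mathcal N_j(e,u)$, by induction on $j$, with two properties.

- Beyond distance $2|e|/J$ from $e$, it is linear, with gradient of length $q_j$ pointing along $e$.
- The relays of the subnetwork contribute a nonnegative total to (2).

Multiplying $\phi$ by a number in $[0,1]$ gives the same for any shorter gradient. The case $j=m$ proves the lemma. For $j=0$, take $\phi=0$.

For the step from $j$ to $j+1$, consider one copy of the drawing, scaled to unit length. For each edge $e$ of the graph, let $f_e$ be the fraction of its toll covered by empty relay balls, and put $E=\{e:f_e\ge1/2\}$. At an inner vertex $v$, let $y_v$ be the sign of the weight of $E$ leaving $v$ minus the weight entering. Put $y_s=y_{s'}=0$, and $\kappa_e=y_{v'}-y_v+\epsilon$ for $e=(v,v')$. By Lemma 8, $\sum_{e\in E}\omega_e\kappa_e\le0$.

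Define $\phi$ on the drawing by $\phi(0)=0$ and the following slopes with respect to $x_1$. On the nets the slope is $q_j$. On the covered and uncovered parts of toll $e$ the slopes are, respectively,
$$g+\frac g{10}\big(\kappa_e-6(1-f_e)\big)\qquad\text{and}\qquad g+\frac g{10}\big(\kappa_e+6f_e\big).$$
Both lie in $[0,2g]$, and the average over the toll is $g(1+\kappa_e/10)$. The $y_v$ telescope, so $\phi$ is well defined and $\phi(e_1)=(1-4r)q_j+4rg(1+\epsilon/10)=q_{j+1}$.

We have $|\kappa_e|\le3$ and $|f_e-1_E(e)|\le2f_e(1-f_e)$. So once $\phi$ has these slopes on the balls, the tolls contribute to (2) a positive multiple of
$$\sum_e\omega_ef_e\big(6(1-f_e)-\kappa_e\big)\ \ge\ -\sum_{e\in E}\omega_e\kappa_e\ \ge\ 0.$$

Set $\phi=q_{j+1}x_1$ on the boundary of the cylinder of radius 2 around $[0,e_1]$. On the drawing and this boundary, $\phi-q_jx_1$ has magnitude $O(gr)$. It is constant on each net, and its values on the nets of $s$ and $s'$ match those on the adjacent ends of the cylinder. By the separation of the drawing, $\phi$ is $O(g)$-Lipschitz on this set.

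Define $\phi$ on each tube by projecting orthogonally onto its piece. Projection moves points by at most $\zeta$, so $\phi$ is $O(g)$-Lipschitz on the union of the tubes and the boundary. Extend it from this union to the cylinder with the same constant, which is at most $1/2$ for small $g$.

On the tube of a toll, $\phi$ has the required slopes. On any other tube it is affine, with gradient along the piece of length at most $q_j$. There we substitute the function given by induction, scaled and shifted to agree on the boundary of the tube. The cylinders of the $J$ copies fit together with the linear function outside them, which completes the induction. ∎

**Proof of Theorem 2:** The two values in Lemma 9 differ by $\Omega(U\min(1,mr))$, and $mr=\Theta(\sqrt m\,N^{-1/(d-1)})$. Run a $(1+1/c)$-approximation for every $k\le k_0$. In the satisfiable case, some run finds a value at most $2U/c$ above the first bound.

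This decides the formula whenever $c$ exceeds a suitable constant and $m=\lceil C'N^{2/(d-1)}/c^2\rceil$ for a large constant $C'$. The instance has $\log n=O(m\log N)$. Under ETH, formulas of size $N_0$ cannot be decided in time $2^{o(N_0)}$ [11].

For (a), take $c$ constant. Then $\log n=O(N^{2/(d-1)}\log N)$, and the total time would be $\exp(N^{1-\Omega(1)})$. For (b), take $c=\log^AN$ with $A$ a large constant. Then both $\log n$ and $c^{O(1)}$ are $o(N_0)$. ∎

## 4 Further work

The main open case is three dimensions, where Theorem 1 gives time $\exp((\log n)^{4/3+o(1)})$ and Theorem 2 leaves room for a polynomial-time scheme. The excess of $\gamma$ over $(d-1)/2$ arises because portals on the sides are spaced as finely along the flow as across it. We do not know how to avoid this.

Our argument also depends on having two colors. With more colors there are several circulations, and a cell cannot point along all of them. It would be interesting to know whether a net charging lemma holds there too.

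## References

[1] N. Alon, F. Chung and R. Graham. Routing permutations on graphs via matchings. *SIAM J. Discrete Math.* 7, 1994.

[2] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* 45, 1998.

[3] S. Arora, P. Raghavan and S. Rao. Approximation schemes for Euclidean k-medians and related problems. *STOC*, 1998.

[4] A. Backurs, P. Indyk, K. Onak, B. Schieber, A. Vakilian and T. Wagner. Scalable fair clustering. *ICML*, 2019.

[5] S. Bandyapadhyay, F. Fomin and K. Simonov. On coresets for fair clustering in metric and Euclidean spaces and their applications. arXiv:2007.10137.

[6] F. Chierichetti, R. Kumar, S. Lattanzi and S. Vassilvitskii. Fair clustering through fairlets. *NIPS*, 2017.

[7] V. Cohen-Addad. Approximation schemes for capacitated clustering in doubling metrics. *SODA*, 2020.

[8] V. Cohen-Addad, A. Feldmann and D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. *J. ACM* 68, 2021.

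[9] V. Cohen-Addad, Karthik C. S., D. Saulpic and C. Schwiegelshohn. Almost-optimal upper and lower bounds for clustering in low dimensional Euclidean spaces. arXiv:2603.09846.

[10] I. Dinur. The PCP theorem by gap amplification. *J. ACM* 54, 2007.

[11] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.

[12] P. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.* 102, 1990.

[13] D. Karger, R. Motwani and G. Ramkumar. On approximating the longest path in a graph. *Algorithmica* 18, 1997.

[14] S. Kolliopoulos and S. Rao. A nearly linear-time approximation scheme for the Euclidean k-median problem. *SIAM J. Comput.* 37, 2007.

[15] I. Newman and Y. Rabinovich. A lower bound on the distortion of embedding planar metrics into Euclidean space. *Discrete Comput. Geom.* 29, 2003.

[16] R. Sharathkumar and P. Agarwal. A near-linear time ε-approximation algorithm for geometric bipartite matching. *STOC*, 2012.

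[17] D. Sleator and R. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.* 26, 1983.

[18] D. Wu, Q. Feng and J. Wang. New approximation algorithms for fair k-median problem. arXiv:2202.06259.
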